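# From Cumulative to Instantaneous Constraints at a Price Linear in the Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study Instantaneously Constrained Reinforcement Learning, where a policy must keep its risk below a level $b$ at every step of an infinite horizon. The Lagrangian treatment of this problem assumes that a cumulative constraint implies the instantaneous ones. We replace that assumption by a theorem. If the transition kernel has rank $d$, then every policy that meets the cumulative constraint for all discount factors can be turned into a policy whose risk never exceeds $55\,d\,b$. The linear dependence on $d$ is optimal, and a further factor of order $\log(1/\varepsilon)$ preserves the reward to within $\varepsilon$. We assume no mixing, safety margin or backup controller, and approximate rank suffices, which covers nonlinear systems with bounded drift and Gaussian noise. For finite models we derive a polynomial-time algorithm with near-optimal reward and risk at most $100\,d\,b$ at all times. We also show that a constant factor is NP-hard to achieve, and that stationary policies can be exponentially less safe than general ones.**

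## I. Introduction

Constraints in reinforcement learning (RL) come in two forms. A cumulative constraint bounds a discounted sum of expected costs. It leads to a Constrained Markov Decision Process (CMDP), which has a linear programming formulation and no duality gap [2, 3]. An instantaneous constraint bounds the expected cost at each time separately, for instance the probability of being in an unsafe region. Safety requirements often take the second form, while most algorithms are designed for the first.

Li, Fridovich-Keil, Sojoudi and Tomlin [1] connect the two. They obtain strong duality and a time-invariant multiplier for the instantaneous problem, assuming that every policy that satisfies the cumulative constraint also satisfies the instantaneous ones. They ask how stringent this assumption is, and enforce it either by restricting the policy class or by clipping the constraint. Clipping allows no risk at all. For a positive risk level, however small, it remains to determine how much instantaneous safety can be obtained from cumulative constraints.

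An exact treatment is difficult. Even for a finite Markov chain, checking a constraint at all times is as hard as the Positivity problem for linear recurrences [4]. Existence of a safe policy is decidable in polynomial time when the initial distribution may be chosen freely [5]. For a given initial distribution, the methods of [6, 7] rely on invariant sets of distributions and give sufficient conditions, and [6] shows that safe policies may need infinite memory. A bound on the probability of ever failing does reduce to a CMDP [8], but it is a different requirement.

Our work is closest to the Kreiss matrix theorem [10]. In its sharp form, due to LeVeque and Trefethen [11] and Spijker [12], it bounds the powers of an $n\times n$ matrix by $en$ times a supremum of scaled resolvent norms. It has been used to design linear time-invariant controllers [13]. For a Markov chain, resolvents are discounted sums, so the same argument compares the peak and discounted risks of a stationary policy. The resulting factor grows with the memory of the policy. As we will see, no such comparison holds for a general policy, and one cannot simply pass to stationary policies.

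In this paper, we prove a theorem of Kreiss type for controlled systems and arbitrary policies. The policy has to be modified, and we do so by *time resampling*. Once per doubling of the horizon, the agent forgets the time and redraws it from its posterior given the current state. This spreads out peaks of risk, except to the extent that the state reveals the time, and the rank limits that extent. Averaging over time is a familiar tool for flows over time [14], where flow can be held back at its source. Our systems need not allow any waiting. The step in which we bound a trace by a rank is akin to the analysis of Thompson sampling in [15].

We then use the construction to give what is, to our knowledge, the first polynomial-time approximation algorithm for the infinite-horizon problem on arbitrary finite MDPs.

Section II formulates the problem. Section III presents time resampling and the main theorem, and Section IV the algorithm. Section V gives three lower bounds, and Section VI concludes. All proofs are in the Appendix.

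## II. Cumulative and Instantaneous Risk

We consider an MDP with standard Borel state and action spaces $\mathcal Z$ and $\mathcal A$, transition kernel $p_z(\cdot|z,a)$, initial distribution $p_0$ and discount factor $\gamma\in(0,1)$. The reward $r$ and the cost $c$ are measurable maps from $\mathcal Z\times\mathcal A$ to $[0,1]$. Policies may be randomized and depend on the history. We write

$$J(\pi)=(1-\gamma)\sum_{t=0}^\infty\gamma^t\,\mathbb E[r(z_t,a_t)|\pi],\qquad c_t(\pi)=\mathbb E[c(z_t,a_t)|\pi].$$

The *peak risk* and the *cumulative risk* of $\pi$ are

$$\Phi(\pi)=\sup_{t\ge0}c_t(\pi),\qquad \Psi(\pi)=\sup_{0\le\beta<1}(1-\beta)\sum_{t=0}^\infty\beta^tc_t(\pi).\tag{1}$$

The condition $\Psi(\pi)\le b$ is the usual CMDP constraint, imposed for every discount factor. Constraints with several discount factors are studied in [9]. Clearly $\Psi\le\Phi$. The next example shows two ways in which a converse can fail.

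**Example 1.** *Suppose that a system moves with probability $p$ per step from a state of cost $0$ to an absorbing state of cost $1$. For a fixed $\beta$, its normalized discounted cost is at most $p/(1-\beta)$, while $\Phi=1$. Letting $p\to0$ shows that no fixed finite set of discount factors controls the peak.*

*Next, suppose that an agent may wait at no cost, or take one step of cost $1$ into a free absorbing state. The policy that takes this step at time $s$ has $\Psi\le1/(s+1)$ and $\Phi=1$. Thus even all discount factors together do not control the peak of the same policy.* ■

**Problem 1** (Instantaneously Constrained RL). *Given $b\in(0,1]$, maximize $J(\pi)$ subject to $\Phi(\pi)\le b$.*

This is the problem of [1] with constraint function $g=c-b$. Our guarantees are multiplicative in $b$, so they concern the case in which violations must be rare. They depend on the dynamics only through the following notion.

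**Definition 1.** *The MDP has rank at most $d\ge1$ up to error $\xi\ge0$ if there are bounded measurable functions $\varphi_1,\dots,\varphi_d$ on $\mathcal Z\times\mathcal A$ and finite signed measures $\omega_1,\dots,\omega_d$ on $\mathcal Z$ such that*

$$\Big|\int f\,dp_z(\cdot|z,a)-\sum_{i=1}^d\varphi_i(z,a)\int f\,d\omega_i\Big|\le\xi\tag{2}$$

*for all $(z,a)$ and all measurable $f:\mathcal Z\to[0,1]$.*

With $\xi=0$, this includes every MDP with at most $d$ states and every linear MDP of dimension $d$ [16].

## III. Time Resampling

Every policy has the same distributions of $(z_t,a_t)$ as some Markov policy [17]. We may therefore start from a Markov policy $\pi=(\pi_0,\pi_1,\dots)$. Let $\mu_s$ be the distribution of $z_s$ under $\pi$.

Fix $\eta\in(0,1/4]$, an integer $k_0\ge0$, and weights $\theta_k\in(0,1]$. For $k\ge k_0$, define

$$L_k=\lceil\eta2^k\rceil,\qquad W_k=\{2^k,\dots,2^k+L_k-1\},\qquad \bar\mu_k=\frac1{L_k}\sum_{v\in W_k}\mu_v .$$

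The windows $W_k$ are disjoint. For $v\in W_k$, choose nonnegative densities $\rho_v=d\mu_v/d\bar\mu_k$ whose sum is $L_k$ everywhere, and set

$$q_k(v|z)=\frac{\theta_k^{\,v}\rho_v(z)}{\sum_{w\in W_k}\theta_k^{\,w}\rho_w(z)}.\tag{3}$$

When $\theta_k=1$, this is the posterior of a uniformly drawn time in $W_k$ given the state at that time. Algorithm 1 follows $\pi$ with an internal index $s$, which it redraws once in each window.

> **Algorithm 1: The resampled policy $\hat\pi$**
>
> 1. Draw $v_k$ uniformly from $W_k$, independently for each $k\ge k_0$. Set $s\leftarrow0$ and $k\leftarrow k_0$.
> 2. For $t=0,1,2,\dots$:
>    - Observe $z_t$.
>    - If $s=v_k$, draw $v_k'\sim q_k(\cdot|z_t)$, then set $s\leftarrow v_k'$ and $k\leftarrow k+1$.
>    - Play $a_t\sim\pi_s(\cdot|z_t)$ and set $s\leftarrow s+1$.

**Theorem 1.** *Suppose that the MDP has rank at most $d$ up to error $\xi$, and let $\pi$ be any policy.*

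*(i) There is a policy $\hat\pi$ such that, for every cost $c$,*

$$\Phi(\hat\pi)\le20e\,d\,\Psi(\pi)+4d\xi.\tag{4}$$

*(ii) For each $\varepsilon\in(0,1)$ there is a policy $\hat\pi$ such that, for every reward $r$ and every cost $c$,*

$$|J(\hat\pi)-J(\pi)|\le\varepsilon,\qquad \Phi(\hat\pi)\le20e^2\ln(e/\varepsilon)\,d\,\Psi(\pi)+4d\xi.\tag{5}$$

*In both cases $\hat\pi$ is given by Algorithm 1. It does not depend on $r$, $c$, $d$, $\xi$ or the factorization in* (2)*.*

In particular, when $\xi=0$,

$$\inf_\pi\Psi(\pi)\ \le\ \inf_\pi\Phi(\pi)\ \le\ 55\,d\,\inf_\pi\Psi(\pi).$$

Since one policy serves all costs, the theorem applies unchanged to any number of constraints.

The error $\xi$ is not multiplied by the horizon. This lets us treat continuous systems of infinite rank.

**Proposition 1.** *Let $z_{t+1}=F(z_t,a_t)+\sigma w_t$ in $\mathbb R^D$, where $F$ is measurable with $\|F\|_2\le R$, $\sigma>0$, and the $w_t$ are independent standard Gaussian vectors. Put $N=\lceil\max\{2eR^2/\sigma^2,\ 2\log_2(1/b)\}\rceil$. If $\Psi(\pi)\le b$, then the policy of Theorem 1(i) satisfies*

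$$\Phi(\hat\pi)\le59\,(N+1)^D\,b.$$

In fixed dimension, the loss is thus polynomial in $\log(1/b)$ and $R/\sigma$, with no smoothness or stability condition on $F$.

**Remark 1.** *In part (i), computing $q_k$ amounts to predicting the time index from the state on rollouts of $\pi$, which needs no model. Suppose that each $q_k$ is replaced by an estimate whose mean total variation error under $\bar\mu_k$ is at most $\zeta$. By Lemma 1, the state at the $k$-th redraw has law $\bar\mu_k$, and by* (7) *at most $2+\log_2t$ windows can be reached by time $t\ge1$. Coupling the two policies until their first disagreement shows that $c_t$ changes by at most $\zeta(2+\log_2t)$.*

## IV. A Polynomial-Time Algorithm

We now consider a finite MDP with rational data, and let $d$ be the rank of its transition matrix, whose rows are indexed by $(z,a)$. We replace the infinitely many constraints of Problem 1 by polynomially many cumulative ones.

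We use a standard fact about multichain MDPs [18, Chs. 8–9]. There is a stationary policy $\pi^G$ whose long-run average cost $G(z)$, from each state $z$, is at most the limit inferior of the average cost of any policy from $z$. It can be found by linear programming. If $P$ and $c^G$ are its transition matrix and cost vector, there is a vector $h$ with $G=PG$ and $G+h=c^G+Ph$. Gaussian elimination gives $G$ and $h$ with polynomial bit length.

Let $m\ge2$ be the least power of two with $\gamma^{m/2}\le\varepsilon$ and $m\ge16\ln(1/b)$. Define

$$T_0=0,\qquad \ell_j=\max\{1,T_{j-1}/m\},\qquad T_j=T_{j-1}+\ell_j .$$

Let $S\ge m$ be the least index with $bT_S\ge2\|h\|_\infty$. We attach a random clock to the MDP. It passes through stages $1,\dots,S$, and after each step in stage $j$ it advances with probability $1/\ell_j$, independently of everything else. The first $m$ stages last one step each.

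In the following linear program, $y_j(z,a)$ represents the expected number of visits to $(z,a)$ in stage $j$. The vector $\nu_j$ represents the state distribution when that stage ends, with $\nu_0=p_0$.

$$\begin{aligned}\max_{y\ge0,\ \nu}\quad&(1-\gamma)\sum_{j=1}^{m/2}\gamma^{j-1}\langle r,y_j\rangle\\ \text{s.t.}\quad&\ell_j\nu_j(z')=\sum_{z,a}p_z(z'|z,a)\,y_j(z,a),&&\forall j,z',\\ &\sum_ay_j(z,a)=\nu_{j-1}(z)+(\ell_j-1)\nu_j(z),&&\forall j,z,\\ &\langle c,y_j\rangle\le b\,\ell_j,&&\forall j,\\ &\langle G,\nu_S\rangle\le b.\end{aligned}\tag{6}$$

Given an optimal solution, let $\pi^\circ$ play $a$ with probability proportional to $y_j(z,a)$ in stage $j$, and arbitrarily if these weights vanish. After stage $S$ it follows $\pi^G$. We apply Algorithm 1 to the Markov version of $\pi^\circ$, with $\eta=1/4$, $2^{k_0}=m/2$ and all $\theta_k=1$.

**Theorem 2.** *Program* (6) *can be built and solved in time polynomial in the input length, $1/(1-\gamma)$ and $\log(1/\varepsilon)$. If it is infeasible, so is Problem 1. Otherwise, the resulting policy $\hat\pi$ satisfies*

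$$\Phi(\hat\pi)\le100\,d\,b,\qquad c_t(\hat\pi)\le b\quad\text{for } t<m/2,$$

*and $J(\hat\pi)\ge J(\pi)-\varepsilon$ for every $\pi$ that is feasible for Problem 1. The probabilities that $\hat\pi$ uses in its first $t$ steps are computable in time polynomial in $t$ and the quantities above.*

**Remark 2.** *Program* (6) *is a total-reward CMDP on the product of the state space and the clock. Dualizing its $S+1$ cost constraints gives constant multipliers and a time-invariant reward on this product, with no duality gap. This is the structure sought in [1], obtained here by enlarging the state.*

## V. Lower Bounds

We first show that the factor in Theorem 1(i) has the right order.

**Proposition 2.** *For every $d\ge2$ there is an MDP of rank $d$ with one action, in which $\Phi=1$ and $\Psi\le1/(e(d-1))$.*

Next, we ask whether memory is needed. Discounted RL with a time-invariant reward on the original states returns a stationary policy, and averaging primal-dual iterates returns a lottery over such policies. Neither kind of output admits a guarantee like that of Theorem 1 or 2.

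**Proposition 3.** *For every $k\ge1$ and $\delta\in(0,1)$ there is an MDP with $3k+2$ states and two actions in which:*

- *some policy with one bit of memory has $\Phi\le2\delta^{k+1}$;*
- *every stationary randomized policy has $\Phi\ge\delta/16$;*
- *every lottery over such policies, drawn at time $0$, has $\Phi\ge\delta/(16(k+1))$.*

For $\delta=1/2$, peak risk $2^{-k}$ is attainable, while every stationary policy has peak risk at least $1/32$. For $k=1$ and $\delta\to0$, the ratio is unbounded on five states.

Finally, the factor in Theorem 2 has to grow with the size of the MDP.

**Proposition 4.** *Fix $\gamma=1/2$. Suppose that a polynomial-time algorithm, given a feasible instance of Problem 1 with $n$ states, outputs the first-step action probabilities of a policy whose reward is at least the optimum minus $1/4$ and whose peak risk is at most $\alpha(n)b$. If $\alpha$ is constant, then $\mathrm P=\mathrm{NP}$. If $\alpha(n)=2^{(\log n)^{1-\zeta}}$ for some $\zeta\in(0,1)$, then every problem in $\mathrm{NP}$ can be solved in quasi-polynomial time.*

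## VI. Conclusion

We showed that cumulative constraints, imposed at all discount factors, can be converted into instantaneous constraints at a price linear in the rank, and that this order is optimal. The conversion holds for arbitrary policies, tolerates approximate rank, and gives a polynomial-time algorithm with an infinite-horizon guarantee. Memory is essential to it.

The results give approximate rather than exact feasibility. We do not know whether the logarithm in (5) is necessary, or whether a polynomial-time algorithm can achieve a factor sublinear in $d$.

## Appendix

Throughout the analysis of Algorithm 1, write $c_s=c_s(\pi)$ and

$$\kappa=\sup_{B\ge1}\frac1B\sum_{s<B}c_s .$$

Taking $\beta=1-1/B$ in (1) and using $(1-1/B)^{B-1}\ge1/e$ gives $\kappa\le e\Psi(\pi)$.

Let $U_k$ be the real time at which $v_k'$ is drawn, and let $Y_k=z_{U_k}$. *Phase $k$* consists of the times $U_k\le t<U_{k+1}$. The times before $U_{k_0}$ form the initial phase, numbered $k_0-1$. By construction,

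$$U_{k_0}=v_{k_0},\qquad U_{k+1}=U_k+v_{k+1}-v_k'>U_k .$$

Hence $U_k=v_k+\sum_{k_0\le j<k}(v_j-v_j')$. Since $|v_j-v_j'|\le L_j-1<\eta2^j$,

$$\tfrac34\,2^k\le(1-\eta)2^k<U_k<(1+2\eta)2^k\le\tfrac32\,2^k.\tag{7}$$

Phase $k-1$ therefore ends before time $\frac32 2^k$, and phase $k+1$ begins after it. So at any fixed time, at most two phases have positive probability.

We establish three lemmas before proving Theorem 1. Put $\Delta_k=\prod_{j=k_0}^k\theta_j^{-(L_j-1)}$, with $\Delta_{k_0-1}=1$.

**Lemma 1.** *For $k\ge k_0$ and $v\in W_k$,*

$$\Pr(v_k'=v,\ Y_k\in dz)\le\frac{\Delta_k}{L_k}\,\mu_v(dz).\tag{8}$$

*Proof.* We argue by induction, showing first that

$$\Pr(v_k=v,\ Y_k\in dz)\le\frac{\Delta_{k-1}}{L_k}\,\mu_v(dz).\tag{9}$$

For $k=k_0$ this is an equality. For $k>k_0$, the variable $v_k$ is independent of $(v_{k-1}',Y_{k-1})$. If $v_{k-1}'=w$ and $v_k=v$, the agent applies $\pi_w,\dots,\pi_{v-1}$ in between, and these rules carry $\mu_w$ to $\mu_v$. Applying them to (8) for $k-1$ and summing over the $L_{k-1}$ values of $w$ gives (9).

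By (9), the law of $Y_k$ is at most $\Delta_{k-1}\bar\mu_k$. By (3), $q_k(v|z)\le\theta_k^{-(L_k-1)}\rho_v(z)/L_k$. Multiplying these bounds gives (8). □

**Lemma 2.** *For $k\ge k_0$ and $t\ge0$,*

$$\mathbb E\big[c(z_t,a_t)\,\mathbf 1\{U_k\le t<U_{k+1}\}\,\big|\,\hat\pi\big]\le\frac5{2\eta}\,\Delta_k\,d\,\kappa+2d\xi.\tag{10}$$

*Proof.* Let $B=\max W_{k+1}$. Every index used in phase $k$ is less than $B$, and

$$B/L_k\le2(1+\eta)/\eta\le5/(2\eta).$$

For $v\in W_k$ and $j\ge0$ with $v+j<B$, let $\psi_{v,j}(z)$ be the expected cost of the step that uses $\pi_{v+j}$, when the rules $\pi_v,\pi_{v+1},\dots$ are applied from $z$. For all other integers $j$, put $\psi_{v,j}=0$. Define

$$f_j(z)=\sum_{v\in W_k}q_k(v|z)\,\psi_{v,j}(z)\in[0,1].$$

Conditioning on the history up to the $k$-th redraw shows that the left side of (10) is at most $\mathbb E f_{t-U_k}(Y_k)$.

For each *fixed* $j$, Lemma 1 gives

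$$\mathbb E f_j(Y_k)\le\frac{\Delta_k}{L_k}\sum_{v\in W_k}\int\psi_{v,j}\,d\mu_v\le\frac{\Delta_k}{L_k}\sum_{s<B}c_s\le\lambda,\qquad\lambda:=\frac{5\Delta_k\kappa}{2\eta}.\tag{11}$$

It remains to handle the dependence between $U_k$ and $Y_k$. Consider the square matrix

$$M(u,u')=\mathbb E\big[\mathbf 1\{U_k=u'\}\,f_{t-u}(Y_k)\big],$$

indexed by the finitely many possible values of $U_k$, all of which are at least $1$. Its entries are nonnegative. Its row sums are at most $\lambda$ by (11), and its trace is $\mathbb E f_{t-U_k}(Y_k)$.

By the recursion for $U_k$, the event $\{U_k=u'\}$ is determined by $(v_j)_j$ and the agent's history through time $u'-1$. Given this information, $z_{u'}$ has law $p_z(\cdot|z_{u'-1},a_{u'-1})$. Define

$$\tilde M(u,u')=\sum_{i=1}^d\Big(\int f_{t-u}\,d\omega_i\Big)\,\mathbb E\big[\mathbf 1\{U_k=u'\}\,\varphi_i(z_{u'-1},a_{u'-1})\big].$$

This matrix has rank at most $d$, and (2) gives

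$$|M(u,u')-\tilde M(u,u')|\le\xi\Pr(U_k=u').$$

The absolute row sums of $\tilde M$ are therefore at most $\lambda+\xi$. So $\tilde M$ has at most $d$ nonzero eigenvalues, counted with multiplicity, each of modulus at most $\lambda+\xi$. Hence

$$\operatorname{tr}M\le\operatorname{tr}\tilde M+\xi\le d(\lambda+\xi)+\xi\le d\lambda+2d\xi.\qquad\square$$

**Lemma 3.** *If $\theta_k=\gamma$ for all $k$, then $J(\hat\pi)=J(\pi)$ for every reward.*

*Proof.* We claim that for $v\in W_k$,

$$\mathbb E\big[\gamma^{U_k};\,v_k=v,\,Y_k\in dz\big]=\frac{\gamma^v\mu_v(dz)}{L_k}=\mathbb E\big[\gamma^{U_k};\,v_k'=v,\,Y_k\in dz\big].\tag{12}$$

The first equality holds for $k=k_0$. For any $k$, summing the first equality over $v$ and multiplying by (3) gives the second. To pass from the second equality for $k$ to the first for $k+1$, note that going from index $w$ to index $v$ takes $v-w$ steps. It thus carries the discounted measure $\gamma^w\mu_w$ to $\gamma^v\mu_v$. Averaging over $w\in W_k$ and using the independence of $v_{k+1}$ proves the claim.

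Let $r_s=\mathbb E[r(z_s,a_s)|\pi]$. By (12), the expected discounted reward earned with index $s$ in phase $k$ is

$$\frac{|\{v\in W_k:v\le s\}|}{L_k}\,\Pr(v_{k+1}>s)\,\gamma^sr_s=\Pr(v_k\le s<v_{k+1})\,\gamma^sr_s .$$

In the initial phase it is $\Pr(s<v_{k_0})\gamma^sr_s$. For each $s$, these probabilities sum to one. □

*Proof of Theorem 1.* Take $k_0=0$. Then $U_0=1$, so the initial phase is the single time $t=0$, where the risk is $c_0\le\Psi(\pi)$. For $t\ge1$ at most two phases contribute, and Lemma 2 gives

$$c_t(\hat\pi)\le\frac5\eta\Big(\sup_k\Delta_k\Big)\,e\,d\,\Psi(\pi)+4d\xi.\tag{13}$$

For (i), take $\eta=1/4$ and all $\theta_k=1$.

For (ii), put $A=\ln(e/\varepsilon)$, $\eta=1/(4A)$ and $H=1/\ln(1/\gamma)$. Let $k_1\ge0$ be the least integer with $\eta2^{k_1+1}>H$. Take $\theta_k=\gamma$ for $k<k_1$ and $\theta_k=1$ otherwise. If $k_1=0$, then every $\Delta_k=1$. If $k_1\ge1$, minimality gives $\Delta_k\le\gamma^{-\eta2^{k_1}}\le e$. The risk bound now follows from (13).

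Let $\tilde\pi$ use the same windows with all $\theta_k=\gamma$. It can be coupled with $\hat\pi$ so that the two agree before time $U_{k_1}$. By (7),

$$U_{k_1}>\tfrac34\,2^{k_1}>\frac{3H}{8\eta}\ge AH .$$

Thus $|J(\hat\pi)-J(\tilde\pi)|\le\gamma^{AH}=e^{-A}\le\varepsilon$, and $J(\tilde\pi)=J(\pi)$ by Lemma 3. □

*Proof of Proposition 1.* Rescale by $\sigma$ and write $x=F(z,a)/\sigma$. The density of $\mathcal N(x,I)$ with respect to $\mathcal N(0,I)$ has the Hermite expansion

$$e^{x^\top y-\|x\|^2/2}=\sum_{\alpha\in\mathbb N^D}\frac{x^\alpha}{\alpha!}\,\mathrm{He}_\alpha(y).$$

The terms are orthogonal in $L^2(\mathcal N(0,I))$, and those of degree $j$ have total squared norm $\|x\|^{2j}/j!$. For $j>N$ this is at most $(eR^2/(\sigma^2j))^j\le2^{-j}$. Truncating at degree $N$ therefore leaves an $L^1$ error of at most $2^{-N/2}\le b$. So (2) holds with $d\le(N+1)^D$ and $\xi=b$. Apply (4) and $20e+4<59$. □

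*Proof of Theorem 2.* For $j>m$ we have $T_j=(1+1/m)T_{j-1}$, so $S=O(m\log(2+\|h\|_\infty/b))$. Hence (6) has polynomial size and bit length.

We first show that (6) is a relaxation. Let $\Phi(\pi)\le b$, and run the clock independently alongside $\pi$. Define $y_j$ and $\nu_j$ as described before (6). The two flow equations hold by construction, and

$$\langle c,y_j\rangle=\sum_t\Pr(\text{stage }j\text{ at time }t)\,c_t(\pi)\le b\,\ell_j .$$

The optimality of $G$ and Fatou's lemma give $\mathbb E[G(z_t)|\pi]\le b$ for every $t$. Averaging over the time at which stage $S$ ends gives $\langle G,\nu_S\rangle\le b$. So (6) is feasible, with value at least $J(\pi)-\gamma^{m/2}\ge J(\pi)-\varepsilon$.

Now take an optimal solution, and let $P_j$ be the transition matrix of $\pi^\circ$ in stage $j$. The row vector $\sum_ay_j(\cdot,a)$ solves $x=\nu_{j-1}+(1-1/\ell_j)xP_j$, which has a unique solution. By induction on $j$, the vectors $y_j$ and $\nu_j$ are the true visit counts and exit distributions of $\pi^\circ$. In particular, $c_t(\pi^\circ)\le b$ for $t<m$. We claim that

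$$\sum_{s<t}c_s(\pi^\circ)\le5bt\qquad\text{for all }t\ge1.\tag{14}$$

Suppose first that $T_S\ge2t$, and let $j$ be the least index with $T_j\ge2t$. Then $T_j\le2t+\max\{1,2t/m\}\le3t$. Let $\tau$ be the total duration of stages $1,\dots,j$. Since $c\le1$,

$$\sum_{s<t}c_s(\pi^\circ)\le bT_j+t\Pr(\tau<T_j/2).$$

If $j\le m$, the probability is zero. Otherwise, $\tau$ is a sum of independent geometric variables $X_i$ with total mean $T_j$ and

$$\sum_i\mathbb EX_i^2\le2\sum_i\ell_i^2\le2T_j^2/m .$$

For independent nonnegative variables, $e^{-x}\le1-x+x^2/2$ gives the Chernoff bound $\Pr(\tau\le\mathbb E\tau-a)\le\exp(-a^2/(2\sum_i\mathbb EX_i^2))$. With $a=T_j/2$, this is at most $e^{-m/16}\le b$. The sum in (14) is then at most $4bt$.

Suppose next that $T_S<2t$. The equations for $G$ and $h$ show that $t$ steps of $\pi^G$ from $z$ have expected cost at most $tG(z)+2\|h\|_\infty$. The first $t$ steps of $\pi^\circ$ lie within the $S$ stages and the $t$ steps that follow them. Therefore

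$$\sum_{s<t}c_s(\pi^\circ)\le bT_S+t\langle G,\nu_S\rangle+2\|h\|_\infty\le2bT_S+bt\le5bt .$$

This proves (14), so $\kappa\le5b$ for $\pi^\circ$.

By Lemma 2, each phase $k\ge k_0$ contributes at most $50db$ to $c_t(\hat\pi)$. The initial phase ends before time $m$ by (7), so it contributes at most $b$. At most two phases contribute at any time, which gives $\Phi(\hat\pi)\le100db$.

Before time $m/2$, the policies $\hat\pi$ and $\pi^\circ$ have the same state-action distributions. Hence the constraints hold exactly there, and $J(\hat\pi)$ is at least the value of (6). Finally, by (7), the first $t$ steps use only the distributions of $\pi^\circ$ at indices $O(t)$. These are computed by forward recursion on pairs of a state and a stage. □

*Proof of Proposition 2.* Take the deterministic chain $0\to1\to\dots\to d$, started at $0$, with $d$ absorbing. Its rank is $d$. Give cost $1$ to state $d-1$ and cost $0$ to the others. Then $\Phi=1$ and

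$$\Psi=\max_\beta(1-\beta)\beta^{d-1}=\frac{(1-1/d)^d}{d-1}\le\frac1{e(d-1)}.\qquad\square$$

*Proof of Proposition 3.* Fix an integer $Q\ge\max\{12,k\delta^{-k-1}\}$. The states are $x_1,\dots,x_{k+1}$, $w_1,\dots,w_{k+1}$ and $u_1,\dots,u_k$. The states $x_{k+1}$ and $w_{k+1}$ are absorbing. The cost is $1$ at $u_1,\dots,u_k,x_{k+1}$ and $0$ elsewhere. The process starts at $x_1$ with probability $\delta$, and otherwise at $w_1$. For $i\le k$, the transitions are as follows.

- From $w_i$, it moves to $x_i$ with probability $Q^{-2i}$, and otherwise stays.
- From $u_i$, it moves to $w_{i+1}$ with probability $Q^{-(2i-1)}$, and otherwise stays.
- At $x_i$, action 1 leads to $u_i$. Action 2 leads to $x_{i+1}$ with probability $\delta$, and otherwise to $w_{i+1}$.

Consider the policy that uses action 2 until it first visits some $w_i$, and action 1 afterwards. It reaches $x_{k+1}$ with probability $\delta^{k+1}$. It enters $u_i$ only directly after a move from $w_i$ to $x_i$, so it enters $u_i$ at any given time with probability at most $Q^{-2i}$. The mean stay is $Q^{2i-1}$, which gives $\Pr(z_t=u_i)\le1/Q$. Hence $\Phi\le\delta^{k+1}+k/Q\le2\delta^{k+1}$.

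Say that a stationary policy has type $i\le k$ if $i$ is the first index at which it plays action 1 at $x_i$ with probability at least $1/2$. It has type $k+1$ if there is no such index. We show that a policy of type $i$ has risk at least $\delta/16$ at time $t_i=4Q^{2i-2}+2$.

Let $i\ge2$. Under any policy the process reaches $x_{i-1}$, in expected time at most $\sum_{l=1}^{2i-2}Q^l\le2Q^{2i-2}$. With probability at least $1/2$, it does so by time $t_i-2$. A policy of type $i$ then moves directly to $x_i$ with probability at least $\delta/2$. This settles $i=k+1$.

For $2\le i\le k$, the policy next moves to $u_i$ with probability at least $1/2$. It remains there until time $t_i$ with probability at least $1-t_iQ^{-(2i-1)}\ge1-6/Q\ge1/2$. The product of these bounds is $\delta/16$. For $i=1$, the process is at $u_1$ at time $1$ with probability at least $\delta/2$, and the same bound on leaving applies.

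Finally, any lottery gives probability at least $1/(k+1)$ to one of the types. □

*Proof of Proposition 4.* We use the following consequence of the PCP theorem and parallel repetition [19, 20]. For every $\ell\ge1$, a 3SAT formula of size $s$ can be converted in time $s^{O(\ell)}$ into a system of constraints, each on two distinct variables, over an alphabet $\{0,\dots,q-1\}$ with $q=2^{O(\ell)}$. If the formula is satisfiable, so is the system. Otherwise, no assignment satisfies more than a fraction $2^{-\ell}$ of the constraints.

We encode assignments by residues, as in [21]. Give each variable $v$ its own prime $p_v\ge q$, of size $s^{O(\ell)}$. For each constraint on $(v,w)$, build a deterministic cycle of length $p_vp_w$. Position $i$ has cost $1$ if $(i\bmod p_v,\ i\bmod p_w)$ is a satisfying pair, and cost $0$ otherwise.

Add an initial state of cost $0$ with two actions. The first earns reward $1$ and leads to position $0$ of a uniformly chosen cycle. The second leads to an absorbing state of cost $0$. There are no other rewards. Set $b=2^{-\ell}$. This instance is feasible and has $n=s^{O(\ell)}$ states.

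Suppose that a policy takes the first action with probability $x$. Its reward is $x/2$. By the Chinese remainder theorem, its peak risk is $x$ times the largest satisfiable fraction of the constraints. If the formula is unsatisfiable, then $x=1$ is feasible, so the algorithm returns $x\ge1/2$. If it is satisfiable, the algorithm returns $x\le\alpha(n)2^{-\ell}$. The output therefore decides satisfiability whenever $\alpha(n)<2^{\ell-1}$.

For constant $\alpha$, a constant $\ell$ suffices. For $\alpha(n)=2^{(\log n)^{1-\zeta}}$, take $\ell=\lceil(\log s)^a\rceil$ with a constant $a$ such that $(a+1)(1-\zeta)<a$. The condition then holds for large $s$, and the running time is quasi-polynomial. □
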